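\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\trn}{^{\scriptscriptstyle\rm T}}
\newcommand{\col}{\operatorname{col}}

\begin{document}
\title{Decentralized adaptive synchronization of nonidentical Lurie systems without weak coupling or passivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Leader-follower synchronization by local output feedback is studied for networks of Lurie systems with unknown matched linear parts and unknown Lipschitz links depending on state differences. The leader is bounded, its model is known and controllable, and the nodes share its Lipschitz nonlinearity. For relative degree one we construct a single decentralized adaptive controller that synchronizes, with probability one, every such network that local linear controllers could synchronize exponentially if the network were known. Weak coupling, passivity, the minimum phase property and persistent excitation are not required. The nodes exchange no data, but they share a clock and a sequence of random signs. The guaranteed convergence rate is polynomial and slow. Higher relative degree is covered under a structural condition on the links. Counterexamples show that neither this condition nor the randomization can be omitted in general. The result is applied to strongly coupled nonidentical Chua circuits.
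\end{abstract}

\section{Introduction}
Power networks, formations and arrays of oscillators consist of units that differ from one another and act on one another physically. The decentralized adaptive synchronization problem is to make all units follow a leader when their parameters and links are unknown and each controller measures the output of one unit only. Fradkov and Junussov \cite{FJ} solved it for nonidentical Lurie systems by the speed-gradient method. They assumed that the leader is strictly passive and that the weighted in-degrees are below a threshold inversely proportional to the number of nodes.

The other solutions known to us also restrict the links or the nodes. Weak interconnections are assumed in \cite{Ioannou,WZW}. Strong ones are admitted when they enter together with the control or are bounded by functions of the outputs, the nodes being minimum phase or fully measured \cite{GS,JK,Jiang,NO}. Decentralized funnel control \cite{Ilchmann} is designed for minimum phase nodes. In \cite{Manaffam,Sun} the whole local state is measured and actuated. With known parameters much less is needed: a linear network can be stabilized by local controllers as soon as its fixed modes are stable \cite{WD}. It is therefore natural to ask whether the restrictions are caused by the uncertainty itself or only by the methods. Universal stabilizers \cite{Martensson} do not answer this question. Exact synchronization of nonidentical nodes requires exact feedforward inputs, and under strong coupling a node cannot easily tell whose parameters are responsible for its error.

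In this paper we answer the question for the network model of \cite{FJ}, with a bounded controllable leader and a Lipschitz nonlinearity. If the relative degree is one, then a single randomized controller synchronizes every network that is \emph{feasible}, that is, exponentially synchronizable by local linear controllers designed with full knowledge of the network (Theorem~\ref{th_main}). The links may be nonlinear, time-varying, unmatched and arbitrarily strong, and the zero dynamics of the network may be unstable. For higher relative degree the same holds if the links do not offer an equally fast route from input to output. Theorem~\ref{th_neg} gives converse results for detectable leaders. With higher relative degree, unrestricted links and a leader output not tending to zero, no controller synchronizes all feasible networks, even a centralized one. With incomplete measurements no deterministic controller does, already for a leader resting at an equilibrium with nonzero output.

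The design rests on one observation. The links depend on differences of states, so they do not react to a motion performed by all nodes together. Each node tries to add the same small probing motion to its state. If all parameters are tuned correctly, the probe leaves no trace. Otherwise the trace at a node is dominated, over a short time, by the error in that node's own parameters, whatever the coupling strength. In this way each node learns its \emph{isolated} dynamics without being disconnected. The principle resembles guarding in electrical measurements. Several tools are borrowed: random test signals \cite{Granichin}, diminishing excitation \cite{ChenGuo}, search through a dense set of controllers \cite{Martensson}, and scaling of the error by a prescribed function of time \cite{IRS}.

As an example we treat nonidentical Chua circuits coupled through a variable that is neither measured nor controlled. No condition on the graph or on the coupling strength is needed there.

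\section{Auxiliary results}
\subsection{Azuma--Hoeffding inequality}
The following form of the inequality will be used, see \cite{Azuma}.

\begin{lemma}\label{lem_azuma}
Let $\xi_1,\ldots,\xi_N$ be real martingale differences with $|\xi_j|\le a$. Then for $s>0$
$$
\mathsf P\Big\{\Big|\frac1N\sum_{j=1}^N\xi_j\Big|\ge s\Big\}\le 2\exp\Big(-\frac{Ns^2}{2a^2}\Big).
$$
\end{lemma}

\subsection{Gain sweeping in decentralized control}
Consider\footnote{By $|\cdot|$ we denote Euclidean and Hilbert norms and the induced operator norms. The letter $c$ stands for positive constants that may change from line to line.} a system in a separable Hilbert space with $d$ control stations:
\begin{equation}\label{abs}
\dot X=F(t,X)+\sum_{i=1}^d\mathcal B_iU_i+W(t),\qquad Y_i=Y_i(t,X).
\end{equation}
Here $U_i,Y_i\in\ell^2$ and the $\mathcal B_i$ are bounded operators. The maps $F,Y_i$ are measurable in $t$, globally Lipschitz in $X$ uniformly in $t$, and vanish at $X=0$. A finite matrix is regarded as an operator in $\ell^2$ after padding with zeros. This will let us treat controllers of all orders at once. A system is called \emph{exponentially stable} if, for some $M,\lambda>0$, all its solutions satisfy $|X(t)|\le Me^{-\lambda(t-s)}|X(s)|$ for $t\ge s\ge0$.

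On the countable set of finite rational matrices fix a probability distribution that gives positive mass to every matrix and has finite mean norm. Let $G_{i,m}$, $i=1,\ldots,d$, $m=0,1,\ldots$, be independent samples from it. Put $T_m=e^{m^2}$. Let $G_i(s)$ equal $G_{i,0}$ for $0\le s\le1$, equal $G_{i,m}$ at $s=T_m$, and be affine in $\ln s$ on each interval $[T_m,T_{m+1}]$. For $0<\alpha\le1$ introduce the feedback
\begin{equation}\label{sweep}
U_i=G_i\big(|Y_i|/\delta(t)\big)\,Y_i,\qquad \delta(t)=(1+t)^{-\alpha}.
\end{equation}

\begin{lemma}\label{lem_sweep}
Suppose that \eqref{abs} with $W=0$ is exponentially stable under $U_i=K_iY_i$ for some finite real matrices $K_i$. Then for almost every realization of $\{G_{i,m}\}$ there are numbers $c_0,D_0$ with the following properties.

1) For $R\ge1$ the right-hand side of \eqref{sweep} is Lipschitz in $Y_i$ on the ball $|Y_i|\le R\delta(t)$ with constant $c_0(1+\ln R)$.

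2) Let $D\ge D_0$ and let $X$ solve \eqref{abs}, \eqref{sweep} on $[0,T)$, $T\le\infty$. If $|X(0)|\le D$ and $|W(t)|\le D\delta(t)$ on $[0,T)$, then $|X(t)|\le D^2\delta(t)$ on $[0,T)$.
\end{lemma}

{\em Proof.} The mean norm is finite, so by the Borel--Cantelli lemma almost every realization satisfies $|G_{i,m}|\le c(m+1)$ for all $i,m$. Hence $|G_i(s)|$ and $|dG_i/d\ln s|$ are at most $c(m+1)$ for $s\le T_m$. For $0<|Y'|\le|Y|\le T_m$ we obtain
$$
\big|G_i(|Y|)Y-G_i(|Y'|)Y'\big|\le c(m+1)\Big(|Y-Y'|+|Y'|\ln\frac{|Y|}{|Y'|}\Big)\le2c(m+1)|Y-Y'|.
$$
Taking $m=\lceil\sqrt{\ln R}\,\rceil$ and rescaling by $\delta(t)$ proves 1).

To prove 2), first add a perturbation $p(t)$ to the stable system with $U_i=K_iY_i$. Choose $T_*>0$ with $Me^{-\lambda T_*}\le1/2$. Comparison with the unperturbed solution by Gronwall's inequality gives
$$
|X(t)|\le Me^{-\lambda(t-s)}|X(s)|+c\int_s^t|p(t')|\,dt',\qquad s\le t\le s+T_*.
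$$
Iterating over consecutive intervals of length $T_*$ we get
\begin{equation}\label{iss}
|X(t)|\le c\,2^{-t/T_*}|X(0)|+c\int_0^t2^{-(t-s)/T_*}|p(s)|\,ds.
\end{equation}
Denote $\Xi(t)=\sup_{s\le t}|X(s)|/\delta(s)$. Since $\delta(s)\le(1+t-s)\delta(t)$ for $s\le t$, it follows that
$$
\Xi(t)\le c_1\Big(|X(0)|+\sup_{s\le t}|p(s)|/\delta(s)\Big).
$$
For system \eqref{abs}, \eqref{sweep} we have $p=W+\sum_i\mathcal B_i(U_i-K_iY_i)$. Choose rational matrices $K_i'$ so close to $K_i$ that $|\sum_i\mathcal B_i(K_i'-K_i)Y_i|\le|X|/(2c_1)$. Absorbing this term into the left-hand side yields
\begin{equation}\label{xi}
\Xi(t)\le c\Big(D+\max_i\sup_{s\le t}\frac{|U_i(s)-K_i'Y_i(s)|}{\delta(s)}\Big).
\end{equation}

Call an index $m$ good if $G_{i,m}=G_{i,m+1}=K_i'$ for all $i$. For even $m$ these events are independent and have the same positive probability. By the Borel--Cantelli lemma, almost surely the interval $[j,5j/4]$ contains a good index for every large $j$. Take $j=\lceil\sqrt{\ln D}\,\rceil$. For all large $D$ we find a good $m$ with $D\le T_m$ and $T_{m+1}\le D^2$.

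Let $|Y_i|\le L|X|$ with $L\ge1$, and suppose that $\Xi(t)\le T_{m+1}/L$. At each time $s\le t$ there are two possibilities for station $i$. If $|Y_i|\ge T_m\delta$, then $U_i=K_i'Y_i$ because $m$ is good. Otherwise $|U_i-K_i'Y_i|\le c(m+1)T_m\delta$. So \eqref{xi} gives $\Xi(t)\le c(m+1)T_m$. As $T_{m+1}/T_m=e^{2m+1}$, both this bound and $\Xi(0)\le T_m$ are strictly less than $T_{m+1}/L$ when $D_0$ is large. By continuity $\Xi$ never reaches $T_{m+1}/L\le D^2$. \hfill$\square$

\section{Main result}
\subsection{Problem statement. Adaptive controller structure}
The leader is the Lurie system
\begin{equation}\label{leader}
\dot{\bar x}=A\bar x+B(\bar u+\psi(\bar y)),\qquad\bar y=C\trn\bar x,
\end{equation}
where $\bar x\in\mathbb R^n$, $\bar y\in\mathbb R^l$, and $\bar u$ is a measurable scalar input. The following is assumed throughout. The model $A,B,C,\psi$ is known, the pair $(A,B)$ is controllable, $C\ne0$, the function $\psi\colon\mathbb R^l\to\mathbb R$ is globally Lipschitz, and $\bar x,\bar u$ are bounded on $[0,\infty)$.

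The network consists of $d$ nodes
\begin{equation}\label{node}
\dot x_i=A_ix_i+B_iu_i+B\psi(y_i)+\sum_{j=1}^d\varphi_{ij}(t,x_i-x_j)+f_i(t),\qquad y_i=C\trn x_i,
\end{equation}
with $x_i\in\mathbb R^n$, $u_i\in\mathbb R$. The number $d$, the matrices $A_i,B_i$, the links $\varphi_{ij}$ and the disturbances $f_i$ are unknown. Like the leader's trajectory and the initial states, they are nonrandom. For $f_i\equiv0$ the control goal is
\begin{equation}\label{goal}
\lim_{t\to\infty}(x_i(t)-\bar x(t))=0,\qquad i=1,\ldots,d.
\end{equation}
Controller $i$ may use $y_i$, the leader's signals $\bar x,\bar u$ (see Remark~1), the time $t$, its own matrices $G_{i,m}$, and a sequence of independent equiprobable signs. The signs are common to all nodes and independent of the $G_{i,m}$. They can be drawn in advance, so no node transmits anything. The controller has three parts.

\medskip\noindent{\em Probing motion.} Define the square matrix $P$ of order $n+1$ by
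$$
\col\big(\operatorname{adj}(sI-A)B,\ \det(sI-A)\big)=P\col(1,s,\ldots,s^n).
$$
Its last column is $\col(0,\ldots,0,1)$, and it is nonsingular by controllability. Put $\bar\sigma=P^{-1}\col(\bar x,\bar u)$. Components of vectors in $\mathbb R^{n+1}$ are numbered $0,\ldots,n$.

Let $\alpha=1/(4n+11)$ and $t_k=k^{4n+11}-1$, so that $\delta(t_k)=1/k$. The interval $[t_k,t_{k+1})$, $k\ge1$, is called \emph{stage} $k$. Divide it into $N_k$ \emph{windows} of length $h=1/k$, and note that $N_k\ge k^{4n+11}$. Each window has its own common sign $\varepsilon=\pm1$. On a window $[t_0,t_0+h)$ put
$$
\beta(t)=\varepsilon h^{n+1}b\Big(\frac{t-t_0}h\Big),\qquad b(s)=s^{n+1}(1-s)^{n+1},
$$
$$
\sigma^\circ=\col(\beta,\dot\beta,\ldots,\beta^{(n)}),\qquad\col(x^\circ,u^\circ)=P\sigma^\circ,\qquad y^\circ=C\trn x^\circ.
$$
The vector $\sigma^\circ$ vanishes at the ends of every window, and $x^\circ$ does not involve $\beta^{(n)}$. Together with the identity $(sI-A)\operatorname{adj}(sI-A)B=\det(sI-A)B$ this gives
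\begin{equation}\label{probe}
\dot x^\circ=Ax^\circ+Bu^\circ,\qquad|\sigma^\circ|\le ch,\qquad|x^\circ|\le ch^2.
\end{equation}

\medskip\noindent{\em Main loop.} Node $i$ computes
$$
e_i=y_i-\bar y-y^\circ,\qquad\psi_i=\psi(\bar y+e_i)-\psi(\bar y),\qquad\chi_i=\psi(y_i)-\psi(y_i-y^\circ)
$$
and applies the control
\begin{equation}\label{control}
\begin{gathered}
u_i=\tau_i\trn(\bar\sigma+\sigma^\circ)-\tau_{in}\chi_i+v_i,\qquad\dot\eta_i=-\eta_i+w_i,\quad\eta_i(0)=0,\\
\col(v_i,w_i)=G_i\big(|Y_i|/\delta(t)\big)Y_i,\qquad Y_i=\col(e_i,\psi_i,\eta_i).
\end{gathered}
\end{equation}
Here $\eta_i\in\ell^2$, but only finitely many of its components are nonzero at any time. The vector of tunable parameters $\tau_i\in\mathbb R^{n+1}$ has last component $\tau_{in}$ and keeps a constant value $\tau_i[k]$ during stage $k$.

\medskip\noindent{\em Adaptation law.} Fix $g\in\mathbb R^l$ with $Cg\ne0$. If $C\trn B\ne0$, choose it so that $g\trn C\trn B\ne0$. Let $r$ be the relative degree of $g\trn C\trn(sI-A)^{-1}B$. By controllability $r\le n$. Put $\mathbf b=\col(b,b',\ldots,b^{(n)})$ and
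$$
\omega(s)=g\trn C\trn A^{r-1}B\int_0^s\frac{(s-s')^{r-1}}{(r-1)!}\,\mathbf b(s')\,ds',\qquad
\Gamma=\Big(\int_0^1\omega\omega\trn ds\Big)^{-1}.
$$
The inverse exists because the components of $\omega$ are nonzero polynomials of different degrees. In each window node $i$ evaluates
\begin{equation}\label{stat}
J_i=\varepsilon h^{-r-1}\,\Gamma\int_0^1\omega(s)\,g\trn e_i(t_0+hs)\,ds.
\end{equation}
Let $R_i[k]$ be the mean of $J_i$ over the windows of stage $k$. Denote $S_k=\operatorname{diag}(k^{-n},\ldots,k^{-1},1)$ and $\rho_k=1+\ln k$. Starting from $\tau_i[1]=\col(0,\ldots,0,1)$, set
\begin{equation}\label{adapt}
\tau_i[k+1]=\Pi_{k+1}\big(\tau_i[k]-\gamma_iS_k^{-1}R_i[k]\big),\qquad\gamma_i=\frac{\tau_{in}[k]}{1+R_{in}[k]},
\end{equation}
with $\gamma_i=0$ if the denominator vanishes. The map $\Pi_k$ replaces each of the first $n$ components by the nearest point of $[-\rho_k,\rho_k]$. It replaces the last one by the nearest point of $\{s:\rho_k^{-1}\le|s|\le\rho_k\}$, taking the positive point in case of a tie.

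The controller \eqref{control}--\eqref{adapt} is built from $A,B,C,\psi,g$ alone.

\subsection{Synchronization conditions}
We make the following assumptions.

\medskip
A1) The links $\varphi_{ij}(t,\xi)$ are measurable in $t$, globally Lipschitz in $\xi$ uniformly in $t$, and $\varphi_{ij}(t,0)=0$. The $f_i$ are measurable and bounded.

A2) (Matching.) There are unknown $\kappa_i\in\mathbb R^n$ and $\theta_i\ne0$ such that
$$
A=A_i+B_i\kappa_i\trn,\qquad B=\theta_iB_i.
$$

A3) There are matrices $H_1,H_2$ and integers $r_1,r_2\ge1$ with $r_1+r_2>r$ such that $\varphi_{ij}(t,\xi)=H_2\phi_{ij}(t,H_1\xi)$, where the $\phi_{ij}$ are as in A1, and
$$
H_1e^{At}B=O(t^{r_1-1}),\qquad g\trn C\trn e^{At}H_2=O(t^{r_2-1})\qquad(t\to0).
$$

Assumption A3 says that a route from input to output through a link has a higher relative degree than the direct route. \emph{If $C\trn B\ne0$, it holds for all links}: take $H_1=H_2=I$ and $r_1=r_2=1$. For any $r$ it holds for matched links ($H_2=B$) and for links depending on the outputs $g\trn y_j$ ($H_1=g\trn C\trn$).

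Denote
$$
\tau_i^*=P\trn\col(\kappa_i,\theta_i),\qquad u_i^*=\kappa_i\trn\bar x+\theta_i\bar u=(\tau_i^*)\trn\bar\sigma.
$$
Then $\tau_{in}^*=\theta_i$, and $\tau_i^*$ determines $A_i,B_i$. A designer who knew the network would apply $u_i=u_i^*+v_i$ without probing. For $f_i\equiv0$ the deviations $z_i$ from the leader would satisfy
\begin{equation}\label{ideal}
\dot z_i=A_iz_i+B_iv_i+B\psi_i+\sum_{j=1}^d\varphi_{ij}(t,z_i-z_j),
\end{equation}
where $e_i=C\trn z_i$ and $\psi_i=\psi(\bar y+e_i)-\psi(\bar y)$.

\begin{definition}
{\em The network is called \emph{feasible} if \eqref{ideal} can be made exponentially stable by local linear controllers of some finite orders,
$$
\dot\eta_i=-\eta_i+w_i,\qquad\col(v_i,w_i)=K_i\col(e_i,\psi_i,\eta_i).
$$
The constant matrices $K_i$ may depend on the whole network and on the leader's trajectory.}
\end{definition}

Every finite-dimensional linear time-invariant controller with inputs $e_i,\psi_i$ can be written in this form.

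\begin{theorem}\label{th_main}
Let Assumptions A1--A3 hold and let the network be feasible. Then for every initial state, with probability one, the closed-loop system \eqref{leader}, \eqref{node}, \eqref{control}--\eqref{adapt} has a unique solution on $[0,\infty)$, and for $i=1,\ldots,d$ the following holds with $\alpha=1/(4n+11)$.

1) The parameters are identified: $\tau_i(t)-\tau_i^*=O(t^{-\alpha})$.

2) If all $f_j\equiv0$, then the goal \eqref{goal} is achieved, and
$$
x_i(t)-\bar x(t)=O(t^{-\alpha}),\qquad u_i(t)-u_i^*(t)=O(t^{-\alpha}).
$$
In this case only finitely many matrices $G_{i,m}$ are ever used, so the gains and the order of the feedback \eqref{control} remain bounded.
\end{theorem}

{\em Proof.} {\em Step 1. Error equations and a rough bound.} Put $z_i=x_i-\bar x-x^\circ$ and $\tilde\tau_i=\tau_i-\tau_i^*$. Then $e_i=C\trn z_i$ and $x_i-x_j=z_i-z_j$, so the probe cancels in the links. By A2 and \eqref{probe},
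$$
\dot{\bar x}+\dot x^\circ=A_i(\bar x+x^\circ)+B_i(\tau_i^*)\trn(\bar\sigma+\sigma^\circ)+B\psi(\bar y).
$$
Subtract this from \eqref{node}, using $\psi(y_i)-\psi(\bar y)=\psi_i+\chi_i$ and $B=\tau_{in}^*B_i$:
\begin{equation}\label{error}
\begin{aligned}
\dot z_i&=A_iz_i+B_iv_i+B\psi_i+\sum_{j=1}^d\varphi_{ij}(t,z_i-z_j)+W_i,\\
W_i&=f_i+B_i\big[\tilde\tau_i\trn(\bar\sigma+\sigma^\circ)-\tilde\tau_{in}\chi_i\big],\qquad|\chi_i|\le ch^2.
\end{aligned}
\end{equation}
Thus $X=\col(z_1,\eta_1,\ldots,z_d,\eta_d)$ obeys a system \eqref{abs}, \eqref{sweep} with $U_i=\col(v_i,w_i)$. Feasibility gives the hypothesis of Lemma~\ref{lem_sweep}, since the unused components of $\eta_i$ decay as $e^{-t}$. The maps $F,Y_i$ do not depend on the signs, which enter only through $W$.

Fix a realization of $\{G_{i,m}\}$ for which Lemma~\ref{lem_sweep} holds. By Fubini's theorem it suffices to prove the assertions for almost all sequences of signs. In Steps 1--3 the constants $c$ do not depend on $k$ or on the signs.

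The projection in \eqref{adapt} ensures $|\tilde\tau_i[k]|\le c\rho_k$. Hence $|W(t)|\le c\rho_k\le ck\rho_k\delta(t)$ for $t<t_{k+1}$, as long as the solution exists. Apply Lemma~\ref{lem_sweep} with $D=ck\rho_k$, where $c\ge\max(D_0,|X(0)|)$. It excludes finite escape time. The right-hand side is Lipschitz on bounded sets, so the solution exists on $[0,\infty)$ and is unique. Moreover, \emph{for every sequence of signs},
\begin{equation}\label{rough}
|X(t)|\le D^2/k\le ck^2,\qquad t_k\le t\le t_{k+1}.
\end{equation}
In particular $|Y_i|/\delta\le ck^3$ during stage $k$. On this range the feedback has Lipschitz constant at most $c\rho_k$, by Lemma~\ref{lem_sweep}.

\medskip
{\em Step 2. One window.} Denote
$$
\pi_i=S_k\tilde\tau_i[k],\qquad E_k=\max_i|\pi_i|\le c\rho_k.
$$
Consider a window $[t_0,t_0+h)$ of stage $k$, and let $\mathcal F$ be the $\sigma$-algebra generated by the earlier signs. We claim that for all large $k$
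\begin{equation}\label{bias}
\big|\mathsf E(J_i\mid\mathcal F)-\pi_i/\theta_i\big|\le c\rho_kE_k/k.
\end{equation}

Fix the earlier signs. Let $X^+,X^-$ be the continuations of the solution for $\varepsilon=1$ and $\varepsilon=-1$. Both satisfy \eqref{rough}. Put $Z=(X^+-X^-)/2$ and let $\zeta_i$ be its component corresponding to $z_i$. Then $Z(t_0)=0$ and
\begin{equation}\label{cond}
\mathsf E(J_i\mid\mathcal F)=h^{-r-1}\Gamma\int_0^1\omega(s)\,g\trn C\trn\zeta_i(t_0+hs)\,ds.
\end{equation}
At time $t=t_0+hs$ we have $\tilde\tau_i\trn\sigma^\circ=\varepsilon h\,\pi_i\trn\mathbf b(s)$. The terms $f_i$ and $\tilde\tau_i\trn\bar\sigma$ are the same in both continuations, and $|\tilde\tau_{in}|\le E_k$. Therefore
$$
\tfrac12(W_i^+-W_i^-)=B_i\big[h\,\pi_i\trn\mathbf b(s)+O(h^2E_k)\big].
$$
It follows that $|\dot Z|\le c\rho_k|Z|+chE_k$. Since $h\rho_k\le1$, Gronwall's inequality gives $|Z|\le ch^2E_k$ on the window.

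By A2, $A_i=A-B\kappa_i\trn/\theta_i$ and $B_i=B/\theta_i$. So \eqref{error} implies
\begin{equation}\label{zeta}
\dot\zeta_i=A\zeta_i+B\big[\theta_i^{-1}h\,\pi_i\trn\mathbf b(s)+\mu_i\big]+H_2\nu_i.
\end{equation}
Here $\mu_i$ collects the half-differences of the terms containing $\kappa_i\trn z_i$, $v_i$, $\psi_i$, $\chi_i$, and $H_2\nu_i$ is the half-difference of the links. Thus
$$
|\mu_i|\le c\rho_kh^2E_k,\qquad|\nu_i|\le cQ,\qquad Q=\max_j\sup_{[t_0,t_0+h)}|H_1\zeta_j|.
$$
The bracket in \eqref{zeta} is at most $chE_k$ in absolute value. Variation of constants and A3 give $Q\le ch^{r_1+1}E_k+chQ$. For large $k$ we conclude that $Q\le ch^{r_1+1}E_k$.

Now apply variation of constants to $g\trn C\trn\zeta_i$, using
$$
g\trn C\trn e^{At}B=g\trn C\trn A^{r-1}B\,\frac{t^{r-1}}{(r-1)!}+O(t^r).
$$
The first term in the bracket contributes $\theta_i^{-1}h^{r+1}\omega(s)\trn\pi_i+O(h^{r+2}E_k)$. The term $\mu_i$ contributes $O(\rho_kh^{r+2}E_k)$. The links contribute at most $ch^{r_2}Q\le ch^{r+2}E_k$, because $r_1+r_2\ge r+1$. Hence
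$$
g\trn C\trn\zeta_i(t_0+hs)=\theta_i^{-1}h^{r+1}\omega(s)\trn\pi_i+O(\rho_kh^{r+2}E_k).
$$
Substituting this into \eqref{cond} and recalling the definition of $\Gamma$ we obtain \eqref{bias}.

\medskip
{\em Step 3. One stage.} By \eqref{rough} and $r\le n$ we have $|J_i|\le ck^{n+3}$. Apply Lemma~\ref{lem_azuma} to each component of the martingale differences $J_i-\mathsf E(J_i\mid\mathcal F)$ of stage $k$. The probability that their mean exceeds $k^{-n-2}$ in absolute value is at most
$$
2\exp\big(-N_kk^{-4n-10}/c\big)\le2e^{-k/c}.
$$
These probabilities are summable. By the Borel--Cantelli lemma and \eqref{bias}, almost surely for all large $k$ and all $i$
\begin{equation}\label{R}
R_i[k]=\pi_i/\theta_i+\Delta_i,\qquad|\Delta_i|\le c\rho_kE_k/k+ck^{-n-2}.
\end{equation}

\medskip
{\em Step 4. Convergence.} Fix a sequence of signs for which \eqref{R} holds for all large $k$. From now on constants may depend on it. Since $\pi_{in}=\tau_{in}[k]-\theta_i$, we have $1+R_{in}[k]=\tau_{in}[k]/\theta_i+\Delta_{in}$. Also
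$$
\big|\theta_i\Delta_{in}/\tau_{in}[k]\big|\le c\rho_k|\Delta_i|\le c\rho_k^3/k\to0.
$$
So for large $k$
$$
\gamma_i=\frac{\theta_i}{1+\theta_i\Delta_{in}/\tau_{in}[k]},\qquad|1-\gamma_i/\theta_i|\le c\rho_k|\Delta_i|,\qquad|\gamma_i|\le c.
$$
The parameter error before the projection in \eqref{adapt}, multiplied by $S_k$, equals
$$
\pi_i-\gamma_iR_i[k]=(1-\gamma_i/\theta_i)\pi_i-\gamma_i\Delta_i.
$$
Its norm is at most $c\rho_k^2|\Delta_i|$. For large $k$ the vector $\tau_i^*$ lies in the range of $\Pi_{k+1}$, so the projection at most doubles the error in each component. The diagonal entries of $S_{k+1}$ do not exceed those of $S_k$. Consequently
$$
E_{k+1}\le\frac{c\rho_k^3}kE_k+\frac{c\rho_k^2}{k^{n+2}}.
$$
For large $k$ this implies $(k+1)^{n+1}E_{k+1}\le\frac12k^{n+1}E_k+1$. Thus $k^{n+1}E_k$ is bounded, and during stage $k$
$$
|\tilde\tau_i|\le k^nE_k\le c/k\le c\delta(t).
$$
This proves 1).

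If all $f_j\equiv0$, then \eqref{error} now gives $|W(t)|\le c\delta(t)$ on $[0,\infty)$. By Lemma~\ref{lem_sweep}, $|X(t)|\le c\delta(t)$. Hence $|Y_i|/\delta$ is bounded, only finitely many $G_{i,m}$ are used, and $|v_i|\le c\delta$. Finally, by \eqref{probe} both
$$
x_i-\bar x=z_i+x^\circ\quad\text{and}\quad u_i-u_i^*=\tilde\tau_i\trn\bar\sigma+\tau_i\trn\sigma^\circ-\tau_{in}\chi_i+v_i
$$
are $O(\delta(t))$. \hfill$\square$

\medskip
{\it Remark 1.} Assumption A2 is necessary if the nodes are to be able to follow every motion of \eqref{leader}. Indeed, $(A-A_i)\bar x+B\bar u$ must then be a multiple of $B_i$ for all $\bar x,\bar u$. In \cite{FJ} it is assumed in addition that $\theta_i>0$ and that $\kappa_i$ lies in the range of $C$. In that case the nodes need only $\bar y$ and $\bar u$. To see this, replace $\bar x$ in $\bar\sigma$ by its orthogonal projection onto the range of $C$, which is a function of $\bar y$. The proof uses only that $\bar\sigma$ is bounded and nonrandom and that $(\tau_i^*)\trn\bar\sigma=u_i^*$.

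{\it Remark 2.} The frequency conditions of \cite[Theorem 2]{FJ} imply $g\trn C\trn B>0$. The Lyapunov estimates in its proof show that the network is feasible with $v_i=\kappa_i\trn z_i$, which is there a function of $e_i$. Under our standing assumptions on the leader, those networks are therefore covered by Theorem~\ref{th_main}. For them the algorithm of \cite{FJ} is much simpler, and it needs neither controllability nor a Lipschitz bound on $\psi$.

{\it Remark 3.} If the links are linear and time-invariant, the substitution $v_i=-\theta_i\psi_i+v_i'$ makes \eqref{ideal} linear. Its fixed modes are the eigenvalues common to the closed loops for all static feedbacks $v_i'=k_i\trn e_i$. By \cite{WD}, stabilizing local dynamic linear controllers exist if and only if all fixed modes have negative real parts. So for $C\trn B\ne0$ and under A2, the classical condition for a known linear network also suffices for adaptive synchronization of an unknown one.

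\subsection{Necessity of the conditions}
In this subsection a \emph{controller} is any rule, possibly centralized and randomized, that forms the inputs from all the outputs and the leader's signals. It \emph{synchronizes} a network if for every initial state, with probability one, the closed loop has a solution on $[0,\infty)$ and every such solution satisfies \eqref{goal}. Let $\mathcal N$ be the class of feasible two-node networks with linear links that satisfy A1 and A2 with $f_i\equiv0$, $\theta_i=1$ and $\kappa_i$ in the range of $C$.

\begin{theorem}\label{th_neg}
Let the pair $(A,C\trn)$ be detectable.

1) If $C\trn B=0$ and $\bar y(t)$ does not tend to zero, then no controller synchronizes all networks in $\mathcal N$ with time-invariant links.

2) If $C\trn B\ne0$, $\operatorname{rank}C<n$, and the leader rests at an equilibrium with $\bar y\ne0$, then no deterministic controller synchronizes all networks in $\mathcal N$.

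3) If $C\trn B\ne0$ and $\operatorname{rank}C<n$, then $\mathcal N$ contains a network such that no controller synchronizes both it and the network obtained by replacing $\psi$ with $\psi+1$ at node 1.
\end{theorem}

{\em Proof.} We use networks with $A_2=A$, $B_1=B_2=B$, and the only link $\Lambda(t)(x_1-x_2)$, acting on node 1. Such a network is feasible if $\Lambda$ is bounded and $A_1+\Lambda(t)$ tends to a Hurwitz matrix. Indeed, cancel the terms $\psi_i$ and stabilize node 2 by an observer-based controller. The result is a cascade of two exponentially stable linear systems with bounded coupling.

1) Choose $\mu\in\mathbb R^l$ such that $\mu\trn\bar y$ does not tend to zero. Let $\Lambda=-A-I$. Consider two networks, with $A_1=A$ and with $A_1=A+B\mu\trn C\trn$. Both are feasible, since $B\mu\trn C\trn$ is nilpotent. Given a closed-loop solution $(x_1,x_2)$ of the first, define
$$
\dot a=-a+\mu\trn y_1,\qquad a(0)=0.
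$$
Because $(A+\Lambda)B=-B$ and $C\trn B=0$, the pair $(x_1+aB,x_2)$ solves the second network with the same initial state, inputs and outputs. If a controller synchronized both, we would have $a\to0$ and $\dot a-\mu\trn\bar y\to0$ almost surely. Then $\int_t^{t+T}\mu\trn\bar y\,dt'\to0$ for every $T>0$. As $\bar y$ is uniformly continuous, this forces $\mu\trn\bar y\to0$, a contradiction.

For 2) and 3) note that any nonzero $\xi\in\ker C\trn$ is linearly independent of $B$. Define a matrix $M_\xi$ by $M_\xi\xi=-B$, $M_\xi B=\xi-B$, and $M_\xi=-I$ on a complement of $\operatorname{span}(\xi,B)$. Its characteristic polynomial is $(s^2+s+1)(s+1)^{n-2}$, so it is Hurwitz.

2) Suppose that a deterministic controller synchronizes all of $\mathcal N$. Apply it to the network with $A_1=A$, $\Lambda=0$, which is feasible by detectability, and let $(x_1,x_2)$ be a solution. Then $x_1,x_2\to\bar x$. Choose $\mu$ with $\mu\trn\bar y=1$ and $\xi\in\ker C\trn$ with $|\xi|\ge1+\sup_t|x_1-x_2|$. Put
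$$
A_1'=A+B\mu\trn C\trn,\qquad\Lambda_\infty=M_\xi-A_1',\qquad\zeta(t)=x_1+\xi-x_2,
$$
$$
p(t)=-B\mu\trn y_1-A\xi-\Lambda_\infty\zeta,\qquad\Lambda'(t)=\Lambda_\infty+p\,\zeta\trn/|\zeta|^2.
$$
We have $|\zeta|\ge1$, $\zeta\to\xi$ and $\Lambda_\infty\xi=-B-A\xi$. Hence $p\to0$ and $A_1'+\Lambda'(t)\to M_\xi$, so the network with $A_1',\Lambda'$ belongs to $\mathcal N$. Furthermore,
$$
A_1'(x_1+\xi)+\Lambda'(t)\zeta=Ax_1.
$$
Thus $(x_1+\xi,x_2)$ is a closed-loop solution of this network, with the same inputs and outputs as before. It violates \eqref{goal}.

3) Take any nonzero $\xi\in\ker C\trn$, $A_1=A$ and $\Lambda=M_\xi-A$. Then $(A+\Lambda)\xi+B=0$. So if $(x_1,x_2)$ solves this network, then $(x_1+\xi,x_2)$ solves the modified one with the same inputs and outputs. They cannot both satisfy \eqref{goal}. \hfill$\square$

\medskip
{\it Remark 4.} Let the leader be detectable and let its output not tend to zero. By Theorems~\ref{th_main} and~\ref{th_neg}, a controller that synchronizes all undisturbed feasible networks satisfying A1, A2 exists \emph{if and only if} $C\trn B\ne0$. When it exists, it can be taken decentralized.

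\section{Example. Network of Chua circuits}
\subsection{System description}
Let the leader be a Chua circuit moving along a bounded, possibly chaotic, trajectory:
$$
A=\begin{pmatrix}a&p&0\\1&-1&1\\0&-q&0\end{pmatrix},\qquad B=C=\col(1,0,0),\qquad\psi(y)=m\big(|y+1|-|y-1|\big),
$$
where $a,p,m$ are real numbers and $q>0$. The pair $(A,B)$ is controllable and $C\trn B=1$. Let $A_i$ be obtained from $A$ by replacing $a,p$ with unknown numbers $a_i$ and $p_i\ne0$. Let $B_i=B/\theta_i$, where $\theta_i\ne0$ is unknown. Then A2 holds with $\kappa_i=\theta_i\col(a-a_i,p-p_i,0)$. The circuits are undisturbed and are coupled through the second variable:
$$
\varphi_{ij}=\col\big(0,\ \phi_{ij}(t,x_{i2}-x_{j2}),\ 0\big),
$$
where the $\phi_{ij}$ are as in A1.

Such links can destroy the minimum phase property. Take $d=2$, $\phi_{12}(t,s)=\lambda s$ and $\phi_{21}=0$. The zero dynamics of node 1 have the characteristic polynomial $s^2+(1-\lambda)s+q$, which is unstable for $\lambda>1$. Designs that rely on passification or on stable zero dynamics do not apply to this network.

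\subsection{Theoretical study}
\begin{proposition}
Every network of the above form is feasible. Hence the controller \eqref{control}--\eqref{adapt} synchronizes it with probability one, whatever the number of nodes, the graph and the Lipschitz constants of the links.
\end{proposition}

{\em Proof.} Let $Z_2,Z_3\in\mathbb R^d$ collect the variables $z_{i2}$ and $z_{i3}$. Let $\Phi(t,Z_2)$ be the vector with components $\sum_j\phi_{ij}(t,z_{i2}-z_{j2})$, and choose $L$ with $|\Phi|\le L|Z_2|$. For $\epsilon>0$ consider the first order controllers
$$
v_i=\theta_i(\hat v_i-a_ie_i-\psi_i),\quad\dot\eta_i=\hat v_i+p_i\hat z_i,\quad
\hat z_i=\frac{e_i-\eta_i}{\epsilon p_i},\quad\hat v_i=-\frac{e_i+L\hat z_i}\epsilon.
$$
Then $\dot z_{i1}=p_iz_{i2}+\hat v_i$ and $\dot{\hat z}_i=(z_{i2}-\hat z_i)/\epsilon$. Let $\xi_1,\xi_2\in\mathbb R^d$ have components $\hat z_i-z_{i2}$ and $z_{i1}+Lz_{i2}$. In the coordinates $Z=\col(Z_2,Z_3)$, $\xi=\col(\xi_1,\xi_2)$ the closed loop becomes
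$$
\dot Z_2=-(L+1)Z_2+Z_3+\Phi+\xi_2,\qquad\dot Z_3=-qZ_2,
$$
$$
\dot\xi=\epsilon^{-1}M\xi+O(|Z|+|\xi|),\qquad M=\begin{pmatrix}-I&0\\-LI&-I\end{pmatrix},
$$
with a remainder that does not depend on $\epsilon$. Put $V=q|Z_2|^2+|Z_3|^2-\mu Z_2\trn Z_3$. For $\xi=0$ and $\mu>0$,
$$
\dot V\le-2q|Z_2|^2+\mu\big(q|Z_2|^2+(2L+1)|Z_2||Z_3|-|Z_3|^2\big).
$$
Fix $\mu$ so small that $V$ is positive definite and the right-hand side is at most $-c_1|Z|^2$ with $c_1>0$. The matrix $M$ is Hurwitz, so $HM+M\trn H=-I$ for some $H=H\trn>0$. Then
$$
\frac d{dt}\big(V+\xi\trn H\xi\big)\le-c_1|Z|^2-\epsilon^{-1}|\xi|^2+c|\xi|\big(|Z|+|\xi|\big),
$$
which is negative definite for small $\epsilon$. The network is therefore feasible, and Theorem~\ref{th_main} applies. \hfill$\square$

\section{Conclusions}
For matched Lurie networks of relative degree one with Lipschitz links and a known, bounded, controllable leader, uncertainty adds no condition to those needed for exponential synchronization by local linear controllers, provided the nodes share a clock and random signs. A common vanishing probe lets each node identify its isolated dynamics from its own output, even under bounded disturbances. The relative degree condition, the randomization and the knowledge of the nonlinearity cannot be omitted in general.

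The result concerns solvability and not performance. The guaranteed rate is slow, the transients may be very large, the outputs are measured without noise, and boundedness of the states under persistent disturbances is not claimed. It remains open whether the random signs must be shared, and whether randomization is needed when the links are time-invariant.

\begin{thebibliography}{99}
\bibitem{FJ} A.~L. Fradkov and I.~A. Junussov, Decentralized adaptive synchronization in nonlinear dynamical networks with nonidentical nodes, arXiv:0912.2285, 2009.
\bibitem{Ioannou} P.~A. Ioannou, Decentralized adaptive control of interconnected systems, \emph{IEEE Trans. Automat. Control}, vol.~31, 1986.
\bibitem{WZW} C. Wen, J. Zhou and W. Wang, Decentralized adaptive backstepping stabilization of interconnected systems with dynamic input and output interactions, \emph{Automatica}, vol.~45, 2009.
\bibitem{GS} D.~T. Gavel and D.~D. \v{S}iljak, Decentralized adaptive control: structural conditions for stability, \emph{IEEE Trans. Automat. Control}, vol.~34, 1989.
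\bibitem{JK} S. Jain and F. Khorrami, Decentralized adaptive output feedback design for large-scale nonlinear systems, \emph{IEEE Trans. Automat. Control}, vol.~42, 1997.
\bibitem{Jiang} Z.-P. Jiang, Decentralized and adaptive nonlinear tracking of large-scale systems via output feedback, \emph{IEEE Trans. Automat. Control}, vol.~45, 2000.
\bibitem{NO} K.~S. Narendra and N.~O. Oleng', Exact output tracking in decentralized adaptive control systems, \emph{IEEE Trans. Automat. Control}, vol.~47, 2002.
\bibitem{Ilchmann} A. Ilchmann, Decentralized tracking of interconnected systems, in \emph{Mathematical System Theory: Festschrift in Honor of Uwe Helmke}, 2013.
\bibitem{Manaffam} S. Manaffam, A. Seyedi, A. Vosoughi and T. Javidi, Synchronization in networked systems with parameter mismatch: adaptive decentralized and distributed controls, arXiv:1607.06778, 2016.
\bibitem{Sun} Z. Sun, A. Rantzer, Z. Li and A. Robertsson, Distributed adaptive stabilization, arXiv:2105.14004, 2021.
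\bibitem{WD} S.-H. Wang and E.~J. Davison, On the stabilization of decentralized control systems, \emph{IEEE Trans. Automat. Control}, vol.~18, 1973.
\bibitem{Martensson} B. M{\aa}rtensson, The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization, \emph{Systems Control Lett.}, vol.~6, 1985.
\bibitem{Granichin} O. Granichin, Linear regression and filtering under nonstandard assumptions (arbitrary noise), \emph{IEEE Trans. Automat. Control}, vol.~49, 2004.
\bibitem{ChenGuo} H.-F. Chen and L. Guo, \emph{Identification and Stochastic Adaptive Control}, Birkh\"auser, 1991.
\bibitem{IRS} A. Ilchmann, E.~P. Ryan and C.~J. Sangwin, Tracking with prescribed transient behaviour, \emph{ESAIM Control Optim. Calc. Var.}, vol.~7, 2002.
\bibitem{Azuma} K. Azuma, Weighted sums of certain dependent random variables, \emph{T\^ohoku Math. J.}, vol.~19, 1967.
\end{thebibliography}

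\end{document}
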